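# On an elementary proof of the error bounds for stratified estimators of coalitional values

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the sample size bounds of Saavedra-Nieves (2023) for estimating the Owen value and the Banzhaf–Owen value by stratified sampling with independent draws. The proof iterates a one-line doubling inequality and quotes no concentration result beyond Markov's inequality. Read as confidence statements, the original bounds make nine assertions. We prove six of them for all TU-games with a priori unions, with the original constants. The other three are false. We give counterexamples and replace them by valid bounds.

**Keywords** Games with a priori unions · Coalitional values · Stratified sampling · Hoeffding's lemma

## 1 Introduction

Agents who cooperate are often already organized in groups, such as parties or constituencies. *TU-games with a priori unions* model this situation. For these games, the *Owen value* (Owen, 1977) and the *Banzhaf–Owen value* (Owen, 1982) assess a player by averaging marginal contributions. The number of contributions can be exponential, so both values are often estimated by sampling, and one needs to know how large the sample must be.

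Bachrach et al. (2010) answer this question for power indices by means of the inequality of Hoeffding (1963). For the Shapley value, Maleki et al. (2013) stratify the coalitions by size and bound the error in each stratum separately, while Castro et al. (2017) study the optimum allocation of the sample. Burgess and Chapman (2021) derive a concentration inequality tailored to the stratified estimator that uses sample variances. In randomized experiments, Freidling (2026) combines strata by multiplying their moment generating functions, a standard step that we also take.

Saavedra-Nieves (2023) introduces stratified estimators of the Owen and Banzhaf–Owen values, under a uniform or a proportional allocation of the sample. The main result of that paper is the family of error bounds in its Propositions 3.2–3.6, which we call SN 3.2–3.6. They are obtained by two different arguments, both resting on Hoeffding's inequality.

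The shortest route to such bounds that we know applies Hoeffding's inequality once, to the whole weighted sum. The work then lies in Hoeffding's lemma, which has three usual proofs.

- Hoeffding (1963) reduces to two-point distributions by convexity, bounds the second derivative of an auxiliary function and applies Taylor's theorem.
- The proof in Boucheron et al. (2013, Lemma 2.2) identifies a second derivative with a variance under an exponentially tilted distribution, bounds that variance and applies Taylor's theorem.
- Symmetrization reduces the lemma to $\cosh u\le e^{u^2/2}$. This is more elementary, but it multiplies the required sample size by four.

Our aim is to obtain the full constant from the elementary inequality used in the third proof. Together with $2\sqrt y\le y+1$, it compares the moment generating function at $2t$ and at $t$, and repeated halving of $t$ finishes the argument. The result is about as long as the second proof, but it needs no two-point reduction, change of measure, second derivative or Taylor remainder.

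The comparison between $2t$ and $t$ is a form of the inequality of Kantorovich (1948), and its proof by the arithmetic–geometric mean inequality is classical (cf. Diaz and Metcalf, 1963). Related sharp bounds for exponential means are given by Páles and Pasteczka (2019). We do not know of an earlier proof of Hoeffding's lemma that iterates this comparison, although so short an argument may have been noticed before.

The original statements cannot all be proved, because three of their cases are false: SN 3.2 under proportional allocation, and SN 3.5 and SN 3.6 under uniform allocation. We prove all the other cases, read as confidence statements, and we correct these three.

Section 2 fixes the notation and lists the statements under study. Section 3 contains the complete proof. Section 4, which that proof does not use, gives the counterexamples and shows that the corrected bounds are nearly optimal. Section 5 concludes.

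## 2 On coalitional values and their stratified estimators

A *TU-game with a priori unions* $(N,v,P)$ consists of a finite set of players $N$, a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and a partition $P$ of $N$ into $m$ unions. Throughout, we fix a player $i$ whose union has $p$ members.

For $s=(k,h)$, with $0\le k\le m-1$ and $0\le h\le p-1$, the *stratum* $C_s$ is the set of coalitions formed by $k$ whole unions not containing $i$ and $h$ of the other members of the union of $i$. There are $d=mp$ strata, and their relative sizes are

$$W_s=\frac{\binom{m-1}{k}\binom{p-1}{h}}{2^{m-1}2^{p-1}},\qquad \sum_s W_s=1.$$

Let $x(T)=v(T\cup\{i\})-v(T)$ be the *marginal contribution* of $i$ to $T$. Its mean and its range on $C_s$ are

$$E_s=\frac1{|C_s|}\sum_{T\in C_s}x(T),\qquad w_s=\max_{T\in C_s}x(T)-\min_{T\in C_s}x(T),$$

and we write $w=\max_s w_s$. The Owen value and the Banzhaf–Owen value of $i$ are

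$$O_i=\frac1d\sum_s E_s,\qquad BzO_i=\sum_s W_sE_s. \tag{1}$$

The sampling procedure draws $\ell_s\ge1$ coalitions $T_{s,1},\dots,T_{s,\ell_s}$ uniformly from each $C_s$, all draws being independent. The estimators $\overline O_i^{st}$ and $\overline{BzO}_i^{st}$ are obtained by replacing $E_s$ in (1) with

$$\overline E_s=\frac1{\ell_s}\sum_{j=1}^{\ell_s}x(T_{s,j}).$$

Given a nominal sample size $\ell>0$, the *uniform allocation* takes $\ell_s=\lceil \ell/d\rceil$ and the *proportional allocation* takes $\ell_s=\lceil \ell W_s\rceil$.

For $\varepsilon>0$ and $\alpha\in(0,1]$, we call an estimator *$(\varepsilon,\alpha)$-accurate* if its error $Z$ satisfies $\mathbb P(|Z|\ge\varepsilon)\le\alpha$. We write

$$\lambda=\frac{\ln(2/\alpha)}{2\varepsilon^2}.$$

Table 1 lists the conditions proposed as sufficient for this property.

**Table 1** The assertions of Saavedra-Nieves (2023)

| Statement | Quantity | Allocation | Condition | Outcome |
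|---|---|---|---|---|
| SN 3.2 | $O_i$ | uniform | $\ell\ge\lambda w^2$ | Proposition 3.3(a) |
| SN 3.2 | $O_i$ | proportional | $\ell\ge\lambda w^2$ | false, Sect. 4.1 |
| SN 3.3 | $E_s$ | any | $\ell_s\ge\lambda w_s^2$ | Theorem 3.2 |
| SN 3.4 | $O_i$ | uniform | $\ell\ge\frac{\lambda}{d}\big(\sum_s w_s\big)^2$ | Proposition 3.3(a) |
| SN 3.4 | $O_i$ | proportional | $\ell\ge\frac{\lambda}{d^2}\big(\sum_s w_s/\sqrt{W_s}\big)^2$ | Proposition 3.3(b) |
| SN 3.5 | $BzO_i$ | proportional | $\ell\ge\lambda w^2$ | Proposition 3.4(a) |
| SN 3.5 | $BzO_i$ | uniform | $\ell\ge\lambda w^2$ | false, Sect. 4.2 |
| SN 3.6 | $BzO_i$ | proportional | $\ell\ge\lambda\big(\sum_s w_s\sqrt{W_s}\big)^2$ | Proposition 3.4(a) |
| SN 3.6 | $BzO_i$ | uniform | $\ell\ge\lambda\big(\sum_s W_sw_s\big)^2$ | false, Sect. 4.2 |

Two points of interpretation are needed. First, the conclusions of SN 3.4 and SN 3.6 are printed without a probability. We read them at confidence $1-\alpha$, as the empirical section of that paper does, since no deterministic version holds (Sect. 4.1). Second, in the proportional case of SN 3.6 we place $w_s$ outside the square root, as inequality (21) of that paper requires.

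## 3 A doubling argument to bound the estimation error

We first prove one bound for arbitrary weights and sample sizes. Then we specialize it to each coalitional value.

### 3.1 A general bound

The statements in this subsection are Hoeffding's lemma and a weighted case of his inequality. Our contribution is the proof of the lemma.

**Lemma 3.1** *Let $X$ be a random variable with finitely many values, all in an interval of length $2c$. Then, for every $t\in\mathbb R$,*

$$\mathbb E\big(e^{t(X-\mathbb E(X))}\big)\le e^{t^2c^2/2}.$$

*Proof* Adding a constant to $X$, we may assume that $|X|\le c$. Put $M(t)=\mathbb E(e^{tX})$. Since $(2j)!\ge 2^jj!$, the power series give $\cosh u\le e^{u^2/2}$. Hence

$$2\sqrt{M(2t)}\;\le\;M(2t)+1\;=\;2\,\mathbb E\big(e^{tX}\cosh(tX)\big)\;\le\;2e^{t^2c^2/2}M(t). \tag{2}$$

Let $g(t)=\ln M(t)-t\,\mathbb E(X)-t^2c^2/2$. Taking logarithms in (2) gives $g(2t)\le 2g(t)$. As $g(0)=g'(0)=0$,

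$$g(t)\le 2^r g(t/2^r)\longrightarrow t\,g'(0)=0\qquad(r\to\infty).$$

Thus $g(t)\le0$, which is the claim. □

**Theorem 3.2** *Let $(N,v,P)$ be a TU-game with a priori unions, sampled as in Sect. 2 with any sizes $\ell_s\ge1$. Take $\varepsilon>0$, $\alpha\in(0,1]$ and real weights $a_s$, and put*

$$V=\sum_s\frac{a_s^2w_s^2}{\ell_s}.$$

*If $\lambda V\le1$, then $\sum_s a_s\overline E_s$ is an $(\varepsilon,\alpha)$-accurate estimator of $\sum_s a_sE_s$.*

*Proof* The error is a sum of independent terms,

$$Z=\sum_s\sum_{j=1}^{\ell_s}\frac{a_s}{\ell_s}\big(x(T_{s,j})-E_s\big).$$

Each of the $\ell_s$ terms from $C_s$ has mean zero and range $|a_s|w_s/\ell_s$. Multiplying the bounds of Lemma 3.1, we get $\mathbb E(e^{\pm tZ})\le e^{t^2V/8}$. For $t=4\lambda\varepsilon$, Markov's inequality and $\lambda V\le 1$ yield

$$\mathbb P(|Z|\ge\varepsilon)\le 2e^{t^2V/8-t\varepsilon}\le 2e^{-2\lambda\varepsilon^2}=\alpha. \qquad\square$$

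Giving weight one to a single stratum and weight zero to the others proves SN 3.3.

Both allocations have the form $\ell_s=\lceil\ell q_s\rceil\ge\ell q_s$, with $q_s=1/d$ or $q_s=W_s$. By Theorem 3.2, the estimator is therefore $(\varepsilon,\alpha)$-accurate whenever

$$\ell\ge\lambda K,\qquad\text{where}\quad K=\sum_s\frac{a_s^2w_s^2}{q_s}. \tag{3}$$

It only remains to substitute the weights.

### 3.2 Error analysis for the Owen value

**Proposition 3.3** *Let $(N,v,P)$ be a TU-game with a priori unions, $\varepsilon>0$ and $\alpha\in(0,1]$. The estimator $\overline O_i^{st}$ is $(\varepsilon,\alpha)$-accurate in each of the following cases.*

*(a) The allocation is uniform and $\ell\ge\frac{\lambda}{d}\sum_s w_s^2$. This holds, in particular, if*

$$\ell\ge\lambda w^2\qquad\text{or}\qquad \ell\ge\frac{\lambda}{d}\Big(\sum_s w_s\Big)^2.$$

*(b) The allocation is proportional and $\ell\ge\frac{\lambda}{d^2}\sum_s w_s^2/W_s$. This holds, in particular, if*

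$$\ell\ge\frac{\lambda}{d^2}\Big(\sum_s \frac{w_s}{\sqrt{W_s}}\Big)^2.$$

*Proof* Use (3) with $a_s=1/d$, taking $q_s=1/d$ in (a) and $q_s=W_s$ in (b). The particular cases follow because an average of the $w_s^2$ is at most $w^2$, and $\sum_s b_s^2\le(\sum_s b_s)^2$ for $b_s\ge0$. □

### 3.3 Error analysis for the Banzhaf–Owen value

**Proposition 3.4** *Let $(N,v,P)$ be a TU-game with a priori unions, $\varepsilon>0$ and $\alpha\in(0,1]$. The estimator $\overline{BzO}_i^{st}$ is $(\varepsilon,\alpha)$-accurate in each of the following cases.*

*(a) The allocation is proportional and $\ell\ge\lambda\sum_s W_sw_s^2$. This holds, in particular, if*

$$\ell\ge\lambda w^2\qquad\text{or}\qquad \ell\ge\lambda\Big(\sum_s w_s\sqrt{W_s}\Big)^2.$$

*(b) The allocation is uniform and $\ell\ge\lambda d\sum_s W_s^2w_s^2$. This holds, in particular, if*

$$\ell\ge\lambda d\Big(\sum_s W_sw_s\Big)^2.$$

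*Proof* Use (3) with $a_s=W_s$, taking $q_s=W_s$ in (a) and $q_s=1/d$ in (b). The particular cases follow from the same two observations as in Proposition 3.3. □

This proves the six valid assertions of Table 1. Parts (b) of the two propositions replace the other three. In particular, the uniform case of SN 3.6 becomes valid once the factor $d$ is inserted.

## 4 Analysis of some examples

In this section we show that the three replacements are necessary. In the first two examples, $N=\{1,\dots,17\}$, all unions are singletons and $i=1$. Thus $d=17$, and for $k=0,\dots,16$ the stratum $C_k$ consists of the $k$-element subsets of $N\setminus\{1\}$, with $W_k=\binom{16}{k}/2^{16}$.

### 4.1 A weighted majority game

Give weight 1 to player 1, weight 2 to eight other players and weight 3 to the remaining eight. Let $v(S)=1$ if the total weight of $S$ is at least 4, and $v(S)=0$ otherwise. Then $x(T)=1$ if $T$ consists of a single player of weight 3, and $x(T)=0$ otherwise. Hence $w=1$, $E_1=1/2$ and $O_1=1/34$.

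Use the proportional allocation with $\ell=4096$. Then $\ell_1=\ell W_1=1$, so the estimate is either $0$ or $1/17$. The absolute error is always $1/34$. For $\varepsilon=1/36$ and $\alpha=0.01$,

$$\lambda w^2=648\ln200<3434<\ell,\qquad\text{but}\qquad \mathbb P\big(|\overline O_1^{st}-O_1|\ge\varepsilon\big)=1.$$

This disproves SN 3.2 under proportional allocation. The original argument fails when bounding its expression (17), whose summands have range $w_s/(dW_s)$. This range can be much larger than $w$.

Moreover, for any sample sizes, there is a positive probability that every player drawn from $C_1$ has weight 2. Both estimators then return zero, although both values are positive. So SN 3.4 and SN 3.6 cannot hold deterministically.

### 4.2 A game supported on the central strata

The strata $C_6,\dots,C_{10}$ have $8008$, $11440$, $12870$, $11440$ and $8008$ elements. Let $\mathcal F$ consist of exactly half of each of them. Put $v(T\cup\{1\})=1$ for $T\in\mathcal F$, and $v=0$ on all other coalitions. Then $w=1$ and

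$$B:=\sum_k W_kw_k=\frac{51766}{65536}\in\Big(\frac34,1\Big).$$

Use the uniform allocation with $\ell=17$, which draws once from each stratum. With probability $1/16$, the five central draws are all in $\mathcal F$ or all outside it. The absolute error is then $B/2>3/8$. For $\varepsilon=3/8$ and $\alpha=0.02$,

$$\lambda B^2<\lambda w^2=\frac{32}{9}\ln100<17=\ell,\qquad\text{but}\qquad \mathbb P\big(|\overline{BzO}_1^{st}-BzO_1|\ge\varepsilon\big)\ge\frac1{16}>\alpha.$$

This disproves SN 3.5 and SN 3.6 under uniform allocation.

### 4.3 Games with prescribed ranges

A similar construction shows that, when only the ranges are known, the constant $K$ in (3) is within a factor $9/8$ of the best possible one.

**Proposition 4.1** *Fix $N$, $P$, $i$, one of the two values and one of the two allocations. Take numbers $w_s\ge0$, not all zero, with $w_s=0$ whenever $|C_s|=1$. There is a game with these ranges that has the following property. If $K'>0$ and $\ell\ge\lambda K'$ implies $(\varepsilon,\alpha)$-accuracy for all $\ell$, $\varepsilon$ and $\alpha$, then $K'\ge 8K/9$.*

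*Proof* Put $v(T\cup\{i\})=w_s$ for $\lfloor|C_s|/2\rfloor$ coalitions $T$ of each $C_s$, and $v=0$ elsewhere. If $|C_s|\ge2$, the chosen fraction lies in $[1/3,1/2]$. So in every stratum $x$ has range $w_s$ and variance $\theta_s^2\ge2w_s^2/9$.

Let $Z$ be the estimation error. The strata are sampled independently and $\ell_s/\ell\to q_s$ as $\ell\to\infty$. By the central limit theorem, $\sqrt\ell\,Z$ converges in distribution to a centred normal variable $G$ with variance

$$\sigma^2=\sum_s\frac{a_s^2\theta_s^2}{q_s}\ge\frac{2K}9>0.$$

For large fixed $z$, take $\varepsilon=z/\sqrt\ell$ and $\alpha=2e^{-2z^2/K'}\le1$. Then $\ell=\lambda K'$, and letting $\ell\to\infty$ gives $\mathbb P(|G|\ge z)\le2e^{-2z^2/K'}$. Since $z^{-2}\ln\mathbb P(|G|\ge z)\to-1/(2\sigma^2)$ as $z\to\infty$, we obtain $K'\ge4\sigma^2\ge8K/9$. □

## 5 Concluding remarks

The valid error bounds of Saavedra-Nieves (2023) are all instances of condition (3), which follows from the doubling inequality (2), independence and Markov's inequality. Two practical conclusions can be drawn.

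1. The rule $\ell\ge\lambda w^2$ holds for every game when the allocation follows the weights of the value. This means the uniform allocation for the Owen value and the proportional allocation for the Banzhaf–Owen value. With the opposite pairings, the rule can fail.
2. The application to the International Monetary Fund in that paper uses the proportional allocation. The guarantees in its Table 4 are thus confirmed for the Banzhaf–Owen value, but they do not carry over to the Owen value. This agrees with its Table 8, where the mean error for the 85% quota is $9.146\times10^{-4}$, above the nominal bound $5.147\times10^{-4}$ for $\alpha=0.01$.
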